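# The optimal $H^\infty$ level for a singular parabolic system with convection and one actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the growth, as $\kappa\to\infty$, of the optimal $H^\infty$ level $\gamma_*(\kappa)$ for a parabolic system in dimension $N\ge3$ with a Hardy potential, a bounded convection with bounded divergence, a destabilizing term $\kappa y$ and one scalar control. For every steady convection and every actuator, $\log\gamma_*\ge c\kappa^{N/2}$. Now let the convection be periodic and of Gevrey order $s>N/2$ in time, and let the actuator be bounded and nonconstant on a ball away from the pole. For almost every small perturbation of the convection in that ball, drawn from an explicit law,
$$\log\gamma_*\le\kappa^{\theta+o(1)},\qquad \theta=\max\Big\{\frac12,\frac{N+2}{2s+2}\Big\}.$$
No convection of order $s$ gives a smaller exponent; for $s\ge N+1$ this is proved when the actuator vanishes on a ball where the disturbance acts and the state is measured. The critical Hardy constant is allowed if the convection is $O(|x|)$ at the pole.

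## 1. Introduction

In $H^\infty$-control one looks for a stabilizing feedback which keeps the $L^2$ gain from a disturbance to an output below a level $\gamma$. The infimum $\gamma_*$ of the attainable levels measures how robustly the system can be controlled.

The problem goes back to Zames [Z]. In infinite dimensions, attainability of a level is equivalent to the solvability of a Riccati equation [KPC]. Marinoschi [M1] proved such an equivalence for parabolic systems and applied it to Hardy potentials; see [M2] for approximation. Cazacu, Marinoschi and Rugină [CMR] added a steady convection, with a scalar control $b(x)u(t)$. These criteria do not say which levels are attainable. Theorems 3.1 and 4.2 of [CMR] are stated for all $\gamma>0$, but they need attainability as a hypothesis, as the case $b=0$ with a large destabilizing potential shows.

Here we estimate $\gamma_*$, and determine how it depends on the convection, for
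$$y_t-\Delta y-\lambda\frac{y}{|x|^2}-(a(x)+\kappa)y-v\cdot\nabla y=\mathbf 1_{\omega_1}w+b(x)u(t),\qquad \kappa\to\infty. \tag{1.1}$$
Under the standing assumptions of Section 2 we prove the following.

- If $v$ is steady, then $\log\gamma_*\ge c\kappa^{N/2}$ for every $b$ (Theorem 3.1).
- If $v$ has Gevrey order $s$ in time and $1\le s\le N/2$, then $\log\gamma_*\ge c\kappa$. If $s>N/2$, then $\log\gamma_*\ge c\kappa^{\theta}$, where
$$\theta=\max\Big\{\frac12,\frac{N+2}{2s+2}\Big\}<1. \tag{1.2}$$
For $s\ge N+1$ we assume that $b$ vanishes on a ball where the disturbance acts and the state is measured (Theorem 4.1).
- If $s>N/2$, $v$ is also periodic, and $b$ is bounded near a ball away from the pole and nonconstant in it, then the exponent $\theta$ is reached almost surely after an arbitrarily weak random stirring of that ball. The stirring can be incompressible if $\lambda>0$ and, in the ball, $a$ is constant and $\operatorname{div}v=0$ (Theorem 4.2).

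The stirring is fixed in advance and depends neither on the state nor on $\kappa$. We prove no upper bound for steady flows or for $s\le N/2$.

That unstable poles limit performance is classical [FL], and Section 3 uses this idea. The related Müntz obstruction to null controllability by one scalar control is discussed in [PTZ]. Earlier work gets around the limitations of a fixed actuator by moving it [CZ, AKR], or through a nonlinear convective term [NS]. In (1.1) the equation is linear and the actuator does not move.

The singular potential is handled by the Hardy inequality
$$\int_\Omega|\nabla f|^2\,dx\ge H_N\int_\Omega\frac{f^2}{|x|^2}\,dx,\qquad H_N=\frac{(N-2)^2}{4},$$
and its improvement in [VZ]. Observability from open sets for $\lambda\le H_N$ and $v=0$ is due to Ervedoza [E]; see [LWZ] for measurable sets. We need an estimate at a single time and with convection, and we prove it by logarithmic convexity, following [BT, EFV, PWZ, P].

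Section 2 presents the problem. The steady case is treated in Section 3 and the unsteady case in Section 4. Section 5 contains the unique continuation estimate.

## 2. Presentation of the problem and preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a smooth bounded connected open set containing $0$. Let $0\le\lambda\le H_N$, $a\in L^\infty(\Omega)$ and $b\in H:=L^2(\Omega)$. The scalar product and norm of $H$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Let $\omega_1,\Omega_C\subset\Omega$ be nonempty and open, with $|\Omega\setminus\Omega_C|>0$. We consider (1.1) for $t>0$, with $y=0$ on $\partial\Omega$ and the output
$$z=\mathbf 1_{\Omega_C}y+\mathbf 1_{\Omega\setminus\Omega_C}u .$$

Let $\mathcal H$ be the completion of $C_c^\infty(\Omega)$ for $q(f)=\int(|\nabla f|^2-\lambda|x|^{-2}f^2)$. By [VZ, Theorem 2.2], $\mathcal H\subset W_0^{1,p}(\Omega)$ for all $p<2$, hence $\mathcal H\subset H^\sigma(\Omega)$ for all $\sigma<1$. The positive self-adjoint operator $A_0$ of the form $q$ therefore has eigenpairs $(\mu_j,e_j)$ with
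$$c_d\,j^{1/d}\le\mu_j\le Cj^{2/N}\qquad\text{for every }d>N/2. \tag{2.1}$$
The upper bound follows by comparison with $-\Delta$. If $\alpha(N-2-\alpha)=\lambda$, then $q(f)=\|\nabla f+\alpha|x|^{-2}xf\|^2$. Thus $\||x|\nabla f\|^2\le Cq(f)$, and Lipschitz functions are multipliers of $\mathcal H$.

Let $\mathcal X$ be the space of vector fields with finite norm $\|v\|_\infty+\|\operatorname{div}v\|_\infty$. **If $\lambda=H_N$, we add $\|v/|x|\|_\infty$ to this norm.** A *flow* is a bounded continuous map $v:\mathbb R\to\mathcal X$. For $s\ge1$ we write $v\in\mathcal G^s$ if, for some $M$,
$$\|\partial_t^kv(t)\|_{\mathcal X}\le M^{k+1}k!^s\quad\text{for all }t,k.$$

**Definition 2.1.** The optimal level $\gamma_*(\kappa)\in[0,\infty]$ is the infimum of the $\gamma$ with the following property. There is a bounded, strongly measurable feedback $u=F(t)y$, $F(t)\in L(H,\mathbb R)$, for which the closed loop is uniformly exponentially stable and $\|z\|_{L^2(\mathbb R_+;H)}\le\gamma\|w\|_{L^2(\mathbb R_+;H)}$ whenever $y(0)=0$.

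Let $E(t)f$ denote either $af+v(t)\cdot\nabla f$ or $af-\operatorname{div}(v(-t)f)$. In both cases $\|E(t)f\|^2\le Cq(f)$. Solutions of
$$\varphi'+A_0\varphi=E(t)\varphi$$
are called *free solutions*, and *adjoint* ones in the second case. Constants $C,c>0$ may change from line to line and do not depend on the initial time.

For $f'+A_0f=Ef+g$ on a bounded interval starting at $t_0$, the usual energy estimates are
$$\sup\|f\|+\|f\|_{L^2(\mathcal H)}\le C\big(\|f(t_0)\|+\|g\|_{L^2(\mathcal H')}\big), \tag{2.2}$$
$$\|f'\|_{L^2(H)}+\sup q(f)^{1/2}\le C\|g\|_{L^2(H)}\quad\text{if }f(t_0)=0. \tag{2.3}$$
If $|\nabla\Psi(x)|\le\Lambda$ with $\Lambda\ge1$, testing a free solution with $e^{2\Psi}\varphi$ gives
$$\|e^\Psi\varphi(t)\|\le e^{C\Lambda^2(t-t_0)}\|e^\Psi\varphi(t_0)\|. \tag{2.4}$$

Next, suppose $f'+Sf+Df=g$, with $S(t)$ symmetric and $D(t)$ skew-symmetric, and put $\mathcal N_f=(Sf,f)/\|f\|^2$. Differentiation gives
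$$\begin{aligned}\|f\|^2\mathcal N_f'&=(S'f,f)-2(Sf,Df)-2\|(S-\mathcal N_f)f\|^2+2((S-\mathcal N_f)f,g)\\&\le(S'f,f)-2(Sf,Df)+\tfrac12\|g\|^2 .\end{aligned} \tag{2.5}$$
For a nonzero free solution, take $S=A_0$ and $D=0$. Then $\mathcal N=q(\varphi)/\|\varphi\|^2$ satisfies, as in [BT],
$$\mathcal N'\le C\mathcal N,\qquad \tfrac12\mathcal N-C\le-(\log\|\varphi\|)'\le C\mathcal N. \tag{2.6}$$

The following result is proved in Section 5.

**Proposition 2.2.** *Let $K_0\subset\Omega\setminus\{0\}$ be compact. There are $C,L_*,r_*>0$ such that, if $L\ge L_*$ and a free solution satisfies $\|\varphi(t-1/L)\|\le e^L\|\varphi(t)\|$, then*
$$\|\varphi(t)\|_{L^2(B_r(x))}\ge r^{CL}\|\varphi(t)\|\qquad(x\in K_0,\ 0<r\le r_*).$$

By (2.6), it applies with $L=C\sqrt n$ whenever $n$ is large and $\mathcal N\le n$ on $[t-n^{-1/2},t]$. The next lemma is a variant of the iteration of Lebeau and Robbiano [LR].

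**Lemma 2.3.** *Let $O$ be a bounded operator from $H$ to a Hilbert space, and let $0<\alpha<1$. Assume that for all large $n$ and all $t$, the free solutions with $\mathcal N(t)\le n$ satisfy*
$$\|\varphi(t+\ell)\|\le e^{C_0n^\alpha}\|O\varphi\|_{L^2(t,t+\ell)},\qquad \ell=C_0n^{\alpha-1}.$$
*Then all free solutions satisfy, for $0<T\le1$,*
$$\|\varphi(t_0+T)\|\le\exp\big(CT^{-\alpha/(1-\alpha)}\big)\|O\varphi\|_{L^2(t_0,t_0+T)}. \tag{2.7}$$

*Proof.* By density, let $0\ne\varphi(t_0)\in\mathcal H$. By (2.6), $\nu(t)=e^{C(t_0+1-t)}\mathcal N(t)$ is nonincreasing, and $\mathcal N\le\nu\le C\mathcal N$ on $[t_0,t_0+1]$.

For dyadic $n$ put $t_n=t_0+Kn^{\alpha-1}$, with $K$ a large constant. Let $n_1$ be the first large dyadic number with $(K+C_0)n_1^{\alpha-1}\le T$. Let $n\ge n_1$ be the first with $\nu(t_n)\le n$, and apply the hypothesis at $t_n$.

If $n=n_1$, we obtain (2.7). Otherwise $\mathcal N\ge cn$ on $[t_n+\ell,t_{n/2}]$, an interval of length $((2^{1-\alpha}-1)K-C_0)n^{\alpha-1}$. For $K$ large, (2.6) gives $\|\varphi(t_0+T)\|\le Ce^{-C_0n^\alpha}\|\varphi(t_n+\ell)\|$, and (2.7) follows again. ∎

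By Proposition 2.2, the lemma applies with $\alpha=1/2$ and $O=\mathbf 1_{\omega'}$, for any nonempty open $\omega'\subset\Omega$. So free solutions are observable from $\omega'$ at cost $e^{C/T}$. By duality, (1.1) with $\kappa=0$ is null controllable from $\omega'$ at the same cost.

We now compare $\gamma_*$ with the linear-quadratic cost
$$\Pi(\kappa)=\sup_{t_0\ge0,\ \|y(t_0)\|=1}\ \inf_u\int_{t_0}^\infty(\|y\|^2+u^2)\,dt,\qquad w=0 .$$
If $\Pi(\kappa)<\infty$, the optimal controls are given by one bounded feedback $u=-(b,P(t)y)$, where $P$ solves the Riccati equation [DI]. See [XXZ] for a related use of this cost. For $\kappa\ge1$ and $w=0$, the energy inequality gives
$$\sup_{t\ge t_0}\|y(t)\|^2\le\|y(t_0)\|^2+C\kappa\int_{t_0}^\infty(\|y\|^2+u^2)\,dt. \tag{2.8}$$

**Lemma 2.4.** *For $\kappa\ge1$ we have $\gamma_*(\kappa)^2\le C\,\Pi(\kappa+1)$ and $\Pi(\kappa)\le e^{C\sqrt\kappa}(1+\gamma_*(\kappa)^2)$.*

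*Proof.* Use the optimal feedback for $\kappa+1$ in the system with parameter $\kappa$. By (2.8), the closed loop decays like $e^{-t}$. The map $G(t,\sigma)$ from the state at time $\sigma$ to the output at time $t$ satisfies
$$\int_\sigma^\infty e^{2(t-\sigma)}\|G(t,\sigma)y_0\|^2dt\le C\,\Pi(\kappa+1)\|y_0\|^2.$$
Moreover,
$$\|z(t)\|^2\le\tfrac12\int_0^te^{2(t-\sigma)}\|G(t,\sigma)\mathbf 1_{\omega_1}w(\sigma)\|^2d\sigma .$$
Integration in $t$ gives the first inequality.

For the second, take a feedback of gain $\gamma$, and let $T=\kappa^{-1/2}$ and $\|y_0\|=1$. There is $w$, supported in $(t_0,t_0+T)$ and of norm at most $e^{C\sqrt\kappa}$, which steers $y_0$ to zero with $u=0$. Add to this trajectory the closed-loop response to $-w$. The sum starts from $y_0$, has no disturbance, and satisfies
$$\int_{t_0}^\infty(\|\mathbf 1_{\Omega_C}y\|^2+u^2)\,dt\le e^{C\sqrt\kappa}(1+\gamma^2).$$
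Observability from $\Omega_C$ and Duhamel's formula give
$$\|y(t)\|^2\le e^{C\sqrt\kappa}\int_{t-T}^t(\|\mathbf 1_{\Omega_C}y\|^2+u^2)\qquad(t\ge t_0+T).$$
Integrate in $t$, and use the energy estimate on $(t_0,t_0+T)$. ∎

## 3. The steady case

**Theorem 3.1.** *If $v\in\mathcal X$ is independent of time, there is $c>0$ such that $\gamma_*(\kappa)\ge\exp(c\kappa^{N/2})$ for all large $\kappa$.*

*Proof.* Let $A=-A_0+E$, with $Ef=af+v\cdot\nabla f$. Let $n(r)$ and $n_0(r)$ count the eigenvalues of $A$ and $A_0$ of modulus at most $r$, with algebraic multiplicity. Since $\|Ef\|\le C\|A_0f\|^{1/2}\|f\|^{1/2}$, the comparison theorem of Markus and Matsaev [MM] gives
$$|n(r)-n_0(r)|\le C\big(n_0(r+C\sqrt r)-n_0(r-C\sqrt r)\big)+C .$$
By (2.1) with $d<(N+1)/2$ and the pigeonhole principle, the right side is $o(\kappa^{N/2})$ for some $r\in[\kappa/4,\kappa/2]$. Hence $A+\kappa$ has $J\ge c\kappa^{N/2}$ eigenvalues $\nu_j$ with $|\nu_j-\kappa|\le\kappa/2$.

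We may assume $\Pi(\kappa)<\infty$. The projection of the system on each unstable generalized eigenspace is then controllable, since an uncontrollable component would grow. Thus, with $\mathcal R(\zeta)=(\zeta-A-\kappa)^{-1}$, the function $\mathcal R(\zeta)b$ has at $\nu_j$ a pole of order equal to the algebraic multiplicity.

Take $\zeta_1=3\kappa$ and $y_0=\mathcal R(\zeta_1)b$, so that $\|y_0\|\le C/\kappa$. Let $(y,u)$ be the optimal pair starting from $y_0$. The Laplace transform and the resolvent identity give
$$(\zeta_1-\zeta)\hat y(\zeta)+y_0=h(\zeta)\mathcal R(\zeta)b,\qquad h(\zeta)=1+(\zeta_1-\zeta)\hat u(\zeta).$$
The left side is holomorphic for $\operatorname{Re}\zeta>0$. So $h$ vanishes at all the $\nu_j$, with multiplicity, while $h(\zeta_1)=1$.

The function $h(\zeta)/(\zeta+\zeta_1)$ belongs to the Hardy space $H^2$ of the half-plane, with norm at most $(2\zeta_1)^{-1/2}+\|u\|_{L^2}$. Dividing by the Blaschke factors and evaluating at $\zeta_1$, we get
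$$1+\sqrt{2\zeta_1}\,\|u\|_{L^2}\ge\prod_{j=1}^J\Big|\frac{\zeta_1+\bar\nu_j}{\zeta_1-\nu_j}\Big|\ge\Big(\frac75\Big)^J .$$
Thus $\log\Pi(\kappa)\ge c\kappa^{N/2}$, and Lemma 2.4 concludes the proof. ∎

## 4. The unsteady case

Our main results are the following two theorems.

**Theorem 4.1.** *For all large $\kappa$:*

(i) *if $v\in\mathcal G^s$ with $1\le s<N+1$, then $\log\gamma_*(\kappa)\ge c\kappa^{\theta_0}$, where $\theta_0=\min\{1,\frac{N+2}{2s+2}\}$;*

(ii) *if $v$ is any flow and $b$ vanishes on a ball contained in $\omega_1\cap\Omega_C$, then $\log\gamma_*(\kappa)\ge c\sqrt\kappa$.*

**Theorem 4.2.** *Let $s>N/2$, let $\theta$ be given by (1.2), and let $\omega$ be a ball with $\bar\omega\subset\Omega\setminus\{0\}$. There is a random vector field $V(t,x)$, $1$-periodic in $t$ and supported in $\bar\omega$, whose law depends only on $N,s,\omega$, such that*
$$|\partial_t^k\partial_x^\beta V|\le C_\beta\,k!^s\quad\text{for all }k,\beta,$$
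*with deterministic $C_\beta$, and with the following property.*

*Let $v\in\mathcal G^s$ be $1$-periodic, let $b$ be bounded near $\bar\omega$ and not a.e. constant in $\omega$, and let $0<\delta\le1$. Then, almost surely, for the flow $v+\delta V$ and every $\alpha\in(\theta,1)$ there is $C$ such that:*

(a) *$\gamma_*(\kappa)\le\exp(C\kappa^\alpha)$ for all $\kappa\ge1$;*

(b) *for $\kappa=0$ and $w=0$, the system is null controllable by the scalar $u$ on every interval of length $T\le1$, at cost $\exp(CT^{-\alpha/(1-\alpha)})$.*

*There is also a divergence-free $V$ with these properties for all data that satisfy in addition*
$$\lambda>0,\qquad a\text{ is constant in }\omega,\qquad \operatorname{div}v=0\text{ in }\omega. \tag{4.1}$$

Consequently, in the setting of Theorem 4.2, and with the hypothesis of Theorem 4.1(ii) if $s\ge N+1$,
$$\lim_{\kappa\to\infty}\frac{\log\log\gamma_*(\kappa)}{\log\kappa}=\theta\qquad\text{almost surely.}$$

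The exponent comes from a count. In a time $k/\kappa$ the instability amplifies the state by $e^k$. During that time a scalar signal of order $s$ carries about $k^{s+1}/\kappa$ numbers to precision $e^{-k}$, and there are about $\kappa^{N/2}$ unstable modes.

**Lemma 4.3.** *Let $v\in\mathcal G^s$, $0<\tau<\ell\le3$, $k\ge1$ and $B\ge k^s+k/\tau$. Let $f'+A_0f=Ef+g$ on $(0,\ell)$, with $\|f(0)\|\le1$ and $\|g^{(j)}\|_{L^2(0,\ell;H)}\le B^j$ for $j\le k$. Then*
$$q(f^{(j)}(t))^{1/2}\le(CB)^{j+1}\qquad(\tau\le t\le\ell,\ j\le k).$$

*Proof.* Put $t_j=j\tau/(k+1)$ and
$$X_j=\|f^{(j)}\|_{L^2(t_j,\ell;H)},\qquad Y_j=\sup_{t\ge t_{j+1}}q(f^{(j)}(t))^{1/2}.$$
Differentiate the equation $j$ times, which is justified by difference quotients. Multiply by a Lipschitz cutoff rising from $0$ at $t_j$ to $1$ at $t_{j+1}$. Since $\binom ji(j-i)!^s\le k^{s(j-i)}$, estimate (2.3) gives
$$X_{j+1}+Y_j\le C\Big(BX_j+B^j+\sum_{i<j}(MB)^{j-i}Y_i\Big).$$
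For $C_1$ large, induction yields $X_j\le C_1^{j+1}B^j$ and $Y_j\le C_1^{j+2}B^{j+1}$. ∎

*Proof of Theorem 4.1.* (i) For a small fixed $\varepsilon>0$, put
$$T=\varepsilon\kappa^{\theta_0-1},\qquad k=\lceil\kappa T\rceil,\qquad J=\lfloor\varepsilon\kappa^{N/2}\rfloor.$$
Let $\varphi$ be an adjoint free solution, with its time shifted to correspond to the original time $2T-t$. Assume $\varphi(0)\in\operatorname{span}(e_1,\dots,e_J)$ and $\|\varphi(0)\|=1$. By (2.1) and (2.6), $\|\varphi(2T)\|\ge e^{-\kappa T/2}$.

Let $B=k^s+k/T$. By Lemma 4.3, the $k$-th derivative of $(b,\varphi)$ is at most $(CB)^{k+1}$ on $[T,2T]$. Require $(b,\varphi)$ to vanish on a uniform grid of this interval with mesh $h\approx1/(C_2B)$. The number of conditions is at most
$$CC_2(Tk^s+k)\le CC_2\,\varepsilon^{1+s}\kappa^{N/2}+o(\kappa^{N/2}).$$
This is less than $J$ for $\varepsilon$ small, so such a $\varphi$ exists. For $C_2$ large, the interpolation error formula at $k$ neighbouring nodes gives
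$$|(b,\varphi)|\le(CB)^{k+1}\frac{(kh)^k}{k!}\le\kappa^Ce^{-k}\quad\text{on }[T,2T].$$
Hence $e^{\kappa t}|(b,\varphi(t))|\le\kappa^Ce^{\kappa T}$ on all of $[0,2T]$.

Take the optimal pair with $y(0)=\varphi(2T)/\|\varphi(2T)\|$. By duality,
$$e^{2\kappa T}\|\varphi(2T)\|=(y(2T),\varphi(0))-\int_0^{2T}e^{\kappa t}u(2T-t)(b,\varphi(t))\,dt .$$
With (2.8), this gives $e^{3\kappa T/2}\le\kappa^C(1+\Pi)^{1/2}e^{\kappa T}$. Thus $\log\Pi\ge c\kappa^{\theta_0}$. Since $\theta_0>1/2$, Lemma 2.4 applies.

(ii) Take a unit vector $g\in C_c^\infty$ supported in the given ball minus the origin. Let $U$ be the evolution operator for $\kappa=0$. For $0\le t-\sigma\le T$ we have $\|U(t,\sigma)g-g\|\le CT$. By (2.4) with $\Lambda=c/T$, we also have $|(U(t,\sigma)b,g)|\le Ce^{-c/T}$.

Take $T=\varepsilon\kappa^{-1/2}$, with $\varepsilon$ so small that $\kappa T\le c/T$, and take $w=\mathbf 1_{(0,1/\kappa)}g$. Duhamel's formula gives, for any control,
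$$(y(t),g)\ge\frac{e^{\kappa t}}{4\kappa}-C\|u\|_{L^2}\qquad(T/2\le t\le T).$$
Therefore $\|z\|_{L^2}\ge\kappa^{-C}e^{\kappa T/2}\|w\|_{L^2}$. ∎

The rest of this section proves Theorem 4.2. We start with an abstract lemma, of the kind used in prevalent embedding theorems [SYC].

**Lemma 4.4.** *Let $L\ge2$, $0<\varepsilon\le e^{-10L}$ and $m\ge4$. Let $\mathcal T$ be a Euclidean space of dimension at most $e^L$, and $\mathcal P$ a metric space with an $\varepsilon^2$-net of at most $\varepsilon^{-m/4}$ points. Let $\Psi(\pi,p)$, for $\pi\in\mathcal P$ and $p\in\mathcal T$ with $|p|\le\varepsilon$, take values in a normed space $\mathcal Y$ and be $e^L$-Lipschitz in $\pi$.*

*Assume that for each $\pi$ there are linear maps $\mathsf L:\mathcal Y\to\mathbb R^m$ and $\mathsf T:\mathcal T\to\mathbb R^m$ such that $\mathsf L$ and some right inverse of $\mathsf T$ have norm at most $e^L$, and*
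$$|\mathsf L\Psi(\pi,p)-\mathsf L\Psi(\pi,0)-\mathsf Tp|\le e^L\varepsilon^2 .$$
*If $p$ is uniformly distributed in the unit ball, then $\inf_\pi\|\Psi(\pi,\varepsilon p)\|\ge\varepsilon^2$ with probability at least $1-\varepsilon$.*

*Proof.* If the inequality fails, then $|\mathsf L\Psi(\pi,0)+\varepsilon\mathsf Tp|\le3e^{2L}\varepsilon^2$ at some point $\pi$ of the net. This confines the projection of $p$ on $(\ker\mathsf T)^\perp$ to a ball of radius $3e^{3L}\varepsilon$. That projection has density at most $(\dim\mathcal T)^{m/2}$. So the probability for one $\pi$ is at most $(6e^{4L}\varepsilon)^m\le\varepsilon^{m/2}$. Sum over the net. ∎

### The random flow

We reverse time, so that adjoint solutions satisfy $\varphi'+A_0\varphi=a\varphi-\operatorname{div}(v\varphi)$. The field constructed below is reflected in time at the end.

Fix $\vartheta\in(\theta,1)$ and $d$ with $N/2<d<(s+1)\vartheta-1$. For large dyadic $n$ put
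$$\tau=1/\lceil n^{1-\vartheta}\rceil,\qquad R=\lceil n^d\rceil,\qquad L_i=n^\vartheta(\log n)^i .$$
Since $\vartheta>1/2$ and $d>3/2$,
$$n\tau\le L_0,\qquad\sqrt n\log n\le L_0,\qquad (R+k^{3/2})/\tau\le Ck^s\quad(k\ge L_0). \tag{4.2}$$

Divide the time axis into *windows* $I=[t_I,t_I+\tau]$, with $t_I\in\tau\mathbb Z$. Fix $\chi$ of Gevrey order $3/2$, with $0\le\chi\le1$, supported in $[1/8,7/8]$ and equal to $1$ on $[1/4,3/4]$. Put $\chi_I=\chi((t-t_I)/\tau)$. Fix $\eta\in C_c^\infty(\mathbb R^N)$, positive in $\omega$ and zero elsewhere, and an open cube $\mathcal Q\supset\bar\omega$.

Let $\mathcal T_i\subset L^2(I\times\mathcal Q)$ consist of the real trigonometric polynomials with time frequencies at most $L_i^s$ and space frequencies at most $e^{L_i}$. We use two versions.

- In the *general case*, $p\in\mathcal T_i$ is vector valued and $V[p]=\chi_I\eta p$.
- In the *incompressible case*, $p$ takes values in the skew-symmetric matrices and $V[p]=\chi_I\operatorname{Div}(\eta p)$, with the divergence taken along rows. This field is divergence free.

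We have $\dim\mathcal T_i\le e^{CL_i}$ and $L_i^{sk}\le e^{sL_i}k!^s$. By (4.2), $\tau^{-1}\le CL_0^{s-3/2}$, which gives $|\chi_I^{(k)}|\le e^{CL_0}2^{-k}k!^s$. Therefore
$$|\partial_t^k\partial_x^\beta V[p]|\le e^{C_\beta L_i}k!^s\|p\|\qquad(p\in\mathcal T_i). \tag{4.3}$$

For all $n$ and all windows $I\subset[0,1]$, choose independent $p_I$ and $p_I'$, uniform in the unit balls of $\mathcal T_1$ and $\mathcal T_4$. Extend periodically the field
$$V_\vartheta=\sum_n\sum_I\big(e^{-L_3}V[p_I]+e^{-L_6}V[p_I']\big). \tag{4.4}$$
By (4.3), it satisfies the derivative bounds of Theorem 4.2. All the flows below thus lie in a bounded set of $\mathcal G^s$, and the constants are uniform over this set.

### One window

Fix a large $n$ and a window $I$. Condition on all random variables other than $p_I$ and $p_I'$. Define
$$\mathcal K=\big\{\varphi(t_I)/\|\varphi(t_I)\|:\ \varphi\text{ an adjoint solution with }\mathcal N(t_I-\tau)\le n\big\}.$$
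This set does not depend on $p_I,p_I'$. By (2.6), a solution starting from $\mathcal K$ satisfies $\mathcal N\le Cn$ and $e^{-CL_0}\le\|\varphi\|\le C$ on $I$.

**Lemma 4.5.** *If $e^{-L_7}\le\varepsilon\le e^{-L_1}$, then $\mathcal K$ has an $\varepsilon^2$-net of $\varepsilon^{-o(R)}$ points.*

*Proof.* Let $U$ be the evolution operator over $[t_I-\tau,t_I]$. As in [CFT], the logarithmic derivative of a $j$-dimensional volume is
$$\sum_{i\le j}\big((Eg_i,g_i)-q(g_i)\big)\le Cj-\tfrac12\sum_{i\le j}\mu_i,$$
where the $g_i$ are orthonormal. Fix $d_1\in(N/2,d)$. By (2.1), the $j$-th singular value of $U$ is at most $C\exp(-c\tau j^{1/d_1})$.

Now $\mathcal K$ lies in the image under $U$ of a ball of radius $e^{CL_0}$. So it is within $\varepsilon^3$ of a ball of radius $2$ in a subspace of dimension $C(L_7/\tau)^{d_1}=o(R)$. ∎

Let $\mathcal U\subset L^2(I)$ be an $R$-dimensional space of functions
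$$u(t)=\chi\big(3(t-t_I)/\tau-1\big)P(t),$$
where $P$ is a trigonometric polynomial of period $\tau/6$ and degree at most $R$. The cutoff equals $1$ on a full period. So, by (4.2), unit vectors of $\mathcal U$ satisfy $|u^{(j)}|\le n^C(Ck^s)^j$ for $j\le k$ and $k\ge L_0$.

For $f\in\mathcal K$ and a unit vector $u\in\mathcal U$, let $\varphi$ be the adjoint solution with $\varphi(t_I)=f$. Let $y$ solve
$$-y'+A_0y=ay+v\cdot\nabla y+bu,\qquad y(t_I+\tau)=0 .$$
Here $v$ denotes whichever total flow is being considered. Lemma 4.3 gives, for $L_0\le k\le n$ and at distance at least $\tau/16$ from the ends of $I$,
$$q(\varphi^{(j)})^{1/2}+q(y^{(j)})^{1/2}\le n^C(Ck^s)^j\qquad(j\le k). \tag{4.5}$$
The coefficients and $b$ are bounded near $\bar\omega$. Interior parabolic $L^p$ estimates for $\varphi,y,\varphi_t,y_t$ therefore give:

**(R)** On $\operatorname{supp}\chi_I\times\bar\omega$, the functions $\varphi,\nabla\varphi,\nabla y$ are bounded, Lipschitz in $t$ and $\frac12$-Hölder in $x$, with constants $n^C$.

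Write $g\wedge h=\frac12(g\otimes h-h\otimes g)$. In the general and incompressible cases respectively, set
$$\Xi=\chi_I\eta\,\varphi\nabla y,\qquad\Xi=\chi_I\eta\,\nabla\varphi\wedge\nabla y .$$
Let $\varphi_1$ be the derivative of $\varphi$ with respect to the flow in the direction $V[p]$. It solves the adjoint equation with source $-\operatorname{div}(V[p]\varphi)$ and zero initial value. Duality gives
$$\int_Iu\,(b,\varphi_1)\,dt=\iint\varphi\,V[p]\cdot\nabla y=(p,\Xi)_{L^2(I\times\mathcal Q)}. \tag{4.6}$$
We first bound $\Xi$ from below.

**Lemma 4.6.** *There is a space-time ball of radius $e^{-CL_0}$ on which $\chi_I=1$, $\eta\ge c$, $|\nabla y|\ge n^{-C}$ and $|\varphi|\ge e^{-CL_0}$. In the incompressible case, under (4.1), it contains a point where $|\nabla\varphi|\ge e^{-CL_0}$.*

*Proof.* Put $a_\lambda=a+\lambda|x|^{-2}$. Since $b$ is not constant in $\omega$, there is $Z\in C_c^\infty(\omega;\mathbb R^N)$ such that $\xi=\operatorname{div}Z$ satisfies $(b,\xi)=1$. Testing the equation for $y$ with $u\xi$ gives
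$$1=\iint\big(-u'Z+u\nabla\xi-u\xi v\big)\cdot\nabla y-\iint u\,\xi\,a_\lambda y .$$
The last term is $O(\tau)$. Hence $|\nabla y|\ge n^{-C}$ at some $(t_1,x_1)\in\operatorname{supp}u\times\operatorname{supp}Z$. By (R), a bound of the same form holds within a distance $2r$ of this point, with $r=n^{-C}$.

Proposition 2.2 and (4.2) give a point of $B_r(x_1)$ where $|\varphi(t_1,\cdot)|\ge e^{-CL_0}$. Another use of (R) gives the required ball $\mathcal B$.

In the incompressible case, $\varphi_t-\Delta\varphi+v\cdot\nabla\varphi=a_\lambda\varphi$ in $\omega$, and $|\nabla a_\lambda|\ge c$ there by (4.1). Let $e$ be the direction of $\nabla a_\lambda$ at the centre of $\mathcal B$, and let $\psi\ge0$ be a standard bump function of $\mathcal B$. Testing with $\partial_e\psi$ gives
$$-\iint\psi\varphi\,\partial_ea_\lambda=\iint\big((\psi_t+a_\lambda\psi)\partial_e\varphi+\nabla\partial_e\psi\cdot\nabla\varphi+\partial_e\psi\,v\cdot\nabla\varphi\big).$$
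The left side has modulus at least $e^{-CL_0}$, since $\varphi$ has one sign on $\mathcal B$. The right side is at most $e^{CL_0}\sup_{\mathcal B}|\nabla\varphi|$. ∎

In the incompressible case the two gradients could still be parallel. The term $p_I$ removes this degeneracy.

**Lemma 4.7.** *Consider the flow $v+\delta V_\vartheta$ with $p_I'$ set to zero. With probability at least $1-e^{-L_3}$ in $p_I$,*
$$\|\Xi\|_{L^1}\ge e^{-3L_3}\quad\text{for all }f\in\mathcal K\text{ and all unit }u\in\mathcal U. \tag{4.7}$$

*Proof.* In the general case this follows from Lemma 4.6 for every $p_I$. In the incompressible case we apply Lemma 4.4 with
$$\Psi=\Xi\in L^1,\quad\pi=(f,u),\quad\mathcal T=\mathcal T_1,\quad L=L_2,\quad\varepsilon=\delta e^{-L_3},\quad m=16R.$$
Lemma 4.5 gives the net. By (2.2), $\Xi$ is Lipschitz in $\pi$, and its first-order Taylor remainder in $p$ is $O(\|V[p]\|_\infty^2)$ in $L^1$. It remains to construct $\mathsf L$ and a right inverse of $\mathsf T$ at $p=0$.

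*A model field.* Fix a smooth skew matrix field $\Sigma_0$, compactly supported in $B_1$, such that the values of $Y_0=\operatorname{Div}\Sigma_0$ span $\mathbb R^N$. Write $\operatorname{curl}X=\frac12(\partial_iX_j-\partial_jX_i)_{ij}$. For $G=g\otimes h+h\otimes g$ we claim that
$$\|\operatorname{curl}(GY_0)\|_{L^2}\ge c|g||h|. \tag{4.8}$$
Indeed, if the left side vanishes, then $GY_0=\nabla\phi$ with $\phi$ compactly supported. Since $N\ge3$, the matrix $G$ has a null vector $e$. Then $\partial_e\phi=0$, so $\phi=0$ and $G=0$, which forces $|g||h|=0$. Homogeneity and compactness give (4.8).

*Small eddies.* Let $(t_*,x_*)$ be the last point found in Lemma 4.6, and put $g(t)=\nabla\varphi(t,x_*)$ and $h(t)=\nabla y(t,x_*)$. Let $\rho=e^{-C_1L_0}$, with $C_1$ large. Take $m$ disjoint balls $B_\rho(x_l)\subset B_{3m\rho}(x_*)$, and put
$$Y_l=\rho^{1-N/2}Y_0((x-x_l)/\rho).$$
The $L^2$ norms of $Y_l,\nabla Y_l,\Delta Y_l$ are of order $\rho,1,\rho^{-1}$.

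The derivatives $\varphi_1,y_1$ of $\varphi,y$ in the direction of the flow $\chi_I\Delta Y_l$ have the sources $-\chi_I\Delta Y_l\cdot\nabla\varphi$ and $\chi_I\Delta Y_l\cdot\nabla y$. By (R), the correctors $\chi_IY_l\cdot g$ and $-\chi_IY_l\cdot h$ satisfy the same equations up to errors of $L^2$ norm $n^C\rho^{-1/2}$, supported in $B_\rho(x_l)$. By the Sobolev inequality these errors have norm at most $n^C\rho^{1/2}$ in $\mathcal H'$.

So, by (2.2) and (R), the derivative of $\Xi$ is
$$\chi_I\eta(\nabla\varphi_1\wedge\nabla y+\nabla\varphi\wedge\nabla y_1)=G_l+O_{L^2}(n^C\rho^{1/2}),$$
where
$$G_l=\chi_I^2\eta\,\operatorname{curl}\big((g\otimes h+h\otimes g)Y_l\big).$$
The $G_l$ have disjoint supports. By (4.8), (R) and Lemma 4.6, $\|G_l\|_{L^2}\ge e^{-CL_0}$, with $C$ independent of $C_1$.

*The maps $\mathsf L$ and $\mathsf T$.* Let $\mathsf L$ consist of the scalar products with the functions $G_l/\|G_l\|_{L^2}$. For $C_1$ large, $\mathsf L$ maps these $m$ derivatives to the columns of a matrix whose inverse has norm at most $e^{CL_0}$. Once $C_1$ is fixed, $\mathsf L$ has norm at most $e^{CL_0}$ on $L^1$.

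Finally, $\chi_I\Delta Y_l=V[p_l]$, where $p_l$ is a rescaled copy of $\Delta\Sigma_0$ divided by $\eta$. Its $C^{N+3}$ norm is at most $e^{CL_0}$. Projecting $p_l$ on $\mathcal T_1$ changes $V[p_l]$ by at most $e^{CL_0-L_1}$ uniformly. Hence $\mathsf T=\mathsf L\,\partial_p\Xi$ has a right inverse of norm at most $e^{CL_0}$. Lemma 4.4 gives (4.7), since $\varepsilon^2\ge e^{-3L_3}$. ∎

**Lemma 4.8.** *Assume (4.7). With probability at least $1-e^{-L_6}$ in $p_I'$, every adjoint solution for the flow $v+\delta V_\vartheta$ with $\mathcal N(t_I-\tau)\le n$ satisfies*
$$\|(b,\varphi)\|_{L^2(I)}\ge e^{-3L_6}\|\varphi(t_I)\|. \tag{4.9}$$

*Proof.* Apply Lemma 4.4 with $\Psi=(b,\varphi)\in L^2(I)$ and
$$\mathcal P=\mathcal K,\quad\mathcal T=\mathcal T_4,\quad L=L_5,\quad\varepsilon=\delta e^{-L_6},\quad m=R.$$
Let $\mathsf L$ be the orthogonal projection on $\mathcal U$. The Lipschitz and remainder bounds follow from (2.2) and (4.3). By (4.6), $\mathsf T^*u$ is the projection of $\Xi$ on $\mathcal T_4$. We must bound it from below for every unit $u$.

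By (4.7), $\|\Xi\|_{L^2}\ge ce^{-3L_3}$. Put $M_1=e^{16L_3}\le e^{L_4}$. By (R), $\Xi$ has norm at most $n^C$ in $L^2(I;H^{1/4})$. So its space frequencies above $M_1$ contribute at most $n^Ce^{-4L_3}$.

By (4.2), (4.5) and Leibniz' rule, $\|\partial_t^k\Xi(t)\|_{L^1}\le n^C(Ck^s)^k$. Among the remaining space frequencies, the time frequencies above $L_4^s$ therefore contribute at most
$$n^CM_1^{N/2}\big(Ck^s/L_4^s\big)^k .$$
With $k=\lceil C_2L_3\rceil$ and $C_2$ large, this is at most $e^{-4L_3}$.

Thus $\|\mathsf T^*u\|\ge e^{-4L_3}\ge e^{-L_5}$, and Lemma 4.4 gives (4.9). ∎

*Proof of Theorem 4.2.* The events above are measurable, because solutions depend continuously on the flow and the data range over compact sets. There are $1/\tau$ windows per period, and $\sum_n\tau^{-1}e^{-L_3}<\infty$. By the Borel–Cantelli lemma and periodicity, almost surely (4.9) holds for all windows and all large $n$.

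Every interval of length $3\tau$ contains two consecutive windows. By (2.6), the hypothesis of Lemma 2.3 therefore holds for $O\varphi=(b,\varphi)$ and every $\alpha\in(\vartheta,1)$. Duality gives (b) for these $\alpha$.

Use the null control in time $T=\kappa^{\alpha-1}$ and multiply the trajectory by $e^{\kappa(t-t_0)}$. This gives $\Pi(\kappa)\le\exp(C\kappa^\alpha)$, and Lemma 2.4 gives (a).

To reach all $\alpha>\theta$, take $\vartheta_j\downarrow\theta$ and independent fields $V_{\vartheta_j}$. Put $V=\sum_jc_jV_{\vartheta_j}$, with $c_j\in(0,1]$ so small that the constants $C_\beta$ of the $j$-th term are at most $2^{-j}$ for $|\beta|\le j$. For each $j$, condition on the other terms and absorb them in $v$. The result just proved then applies. ∎

## 5. The unique continuation estimate

We prove Proposition 2.2, writing $t_*$ for the final time. Let $W$ be a smooth bounded potential and let $\varphi_t-\Delta\varphi-W\varphi=h$, with Dirichlet conditions. Then $f=e^\Phi\varphi$ solves $f'+Sf+Df=g$, where
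$$S=-\Delta-W-\Phi_t-|\nabla\Phi|^2,\qquad D=2\nabla\Phi\cdot\nabla+\Delta\Phi,\qquad g=e^\Phi h.$$
Suppose that $\partial_\nu\Phi\le0$ on $\partial\Omega$, or that $f$ has compact support. Integration by parts in (2.5) gives $\|f\|^2\mathcal N_f'\le\frac12\|g\|^2-\mathcal C$, where
$$\mathcal C=\int4\nabla^2\Phi(\nabla f,\nabla f)+\big(\Phi_{tt}+4\nabla\Phi\cdot\nabla\Phi_t+4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi+2\nabla W\cdot\nabla\Phi\big)f^2. \tag{5.1}$$

**Lemma 5.1.** *There is a compact $K\subset\Omega\setminus\{0\}$ such that, under the hypothesis of Proposition 2.2, $\|\varphi(t_*)\|_{L^2(K)}\ge e^{-CL}\|\varphi(t_*)\|$.*

*Proof.* We replace $\lambda|x|^{-2}$ by $W=\lambda/(|x|^2+\varepsilon^2)$, keeping the notation $q$ for the resulting larger form. All constants will be independent of $\varepsilon$. By the energy estimates, uniqueness and the compactness of $\mathcal H\subset H$, the regularized solutions converge to $\varphi$ in $H$ at each time. So this suffices.

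*The weight.* Let $\psi_0\le0$ be a smooth function of $r=\operatorname{dist}(x,\partial\Omega\cup\{0\})$. Choose it equal to $r-c_0$ for $r\le r_1$, with positive derivative where it is negative, and zero beyond a small value of $r$. Put $K=\{\psi_0\ge-c_0/2\}$.

Let $\delta=L^{-3/5}$. Obtain $\psi$ from $\psi_0$ by replacing $|x|$ near the origin by $\delta j(|x|/\delta)$. Here $j$ is smooth and convex, $j'(r)=r/2$ for $r\le1$, and $j(r)=r$ for $r\ge2$. Then:

- $\nabla\psi=x/(2\delta)$ in $B_\delta$;
- $\nabla^2\psi\ge0$ in $B_{r_1}$, and $\nabla^2\psi$ is bounded outside;
- $|\Delta^2\psi|\le C\delta^{-3}$ and $|\nabla\psi|^2\le C|\psi|$.

Take $\Phi=\sigma\psi/\Gamma$ and $\Gamma=t_*-t+\rho_0/L$. The small constants $\sigma$ and $\rho_0$ are chosen in this order, and then $L$ is taken large.

Let $X,Y,Z,Z_0$ be the quotients by $\|f\|^2$ of
$$\Gamma^2q(f),\qquad\int|\psi|f^2,\qquad\int|\nabla\psi|^2f^2,\qquad\int_{B_{\delta/2}}f^2.$$
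Then $M:=\Gamma^2\mathcal N_f=X+\sigma Y-\sigma^2Z$ lies between $X+\sigma Y/2$ and $X+\sigma Y$. Also $\|g\|^2\le C(q(f)+\Gamma^{-2}\|f\|^2)$. Hence (5.1) gives
$$\Gamma M'\le-2X-2\sigma^2Z-\mathcal M/\|f\|^2+C\Gamma(X+1),$$
where
$$\mathcal M=\int4\sigma\Gamma^2\nabla^2\psi(\nabla f,\nabla f)+\big(4\sigma^3\nabla^2\psi(\nabla\psi,\nabla\psi)-\sigma\Gamma^2\Delta^2\psi+2\sigma\Gamma^2\nabla W\cdot\nabla\psi\big)f^2 .$$

*The term $\mathcal M$.* The part outside $B_\delta$ is at least $-C(\sigma X+\sigma^3Z+\Gamma^2\delta^{-3})\|f\|^2$. Since $x\cdot\nabla W\ge-2H_N|x|^{-2}$, the part inside is at least
$$\frac{2\sigma\Gamma^2}{\delta}\int_{B_\delta}\Big(|\nabla f|^2-\frac{H_N}{|x|^2}f^2+\nu^2|x|^2f^2\Big),\qquad\nu=\frac{\sigma}{2\Gamma\delta}. \tag{5.2}$$
Expanding $\|\nabla\phi+(\frac{N-2}{2|x|^2}+\nu)x\phi\|^2\ge0$ shows that this integral is at least $2\nu\|\phi\|^2$ when $f$ is replaced by $\phi\in H_0^1(B_\delta)$. Its integrand is nonnegative outside $B_{\delta/2}$, up to $C\delta^{-2}f^2$. A partition of unity $\chi_1^2+\chi_2^2=1$ at scale $\delta$ thus bounds (5.2) from below by
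$$\big(2\sigma^2\Gamma\delta^{-2}Z_0-C\Gamma^2\delta^{-3}\big)\|f\|^2.$$
As $L\to\infty$, we have $\Gamma\delta^{-2}\to\infty$ and $\Gamma^2\delta^{-3}\to0$ uniformly. For $\sigma$ small we obtain
$$\Gamma M'\le-X-\sigma^2Z-Z_0+o(1).$$

*Conclusion.* Let $\beta=c_0/32$. Since $|\nabla\psi|\ge c$ on $\{|\psi|\ge\beta\}\setminus B_{\delta/2}$, we have $Y\le\beta+C(Z+Z_0)$. Therefore
$$\Gamma M'\le-c(M-2\sigma\beta), \tag{5.3}$$
with $c$ independent of $\rho_0$.

On the first half of $[t_*-1/L,t_*]$ we have $e^{-CL}\|\varphi\|\le\|f\|\le\|\varphi\|$ and $-(\log\|f\|)'\ge\frac12\mathcal N_f-CL$. By the hypothesis, the integral of $\mathcal N_f$ there is at most $CL$. So $M\le C_1$ at some time in that half, with $C_1$ independent of $\rho_0$.

Now (5.3) gives $M(t_*)\le2\sigma\beta+C_1(2\rho_0)^c\le3\sigma\beta$ for $\rho_0$ small. Then $Y(t_*)\le6\beta$, so at most $3/8$ of $\|f(t_*)\|^2$ lies outside $K$. Since $e^{-CL}\le e^\Phi\le1$, the lemma follows. ∎

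**Lemma 5.2.** *Let $\varrho\le1/2$ and $B_{6\varrho}(x_0)\subset\Omega\setminus\{0\}$, and let $L$ be large. Let a free solution satisfy $\|\varphi\|\le1$ on $[t_*-1/L,t_*]$ and $\|\varphi(t_*)\|_{L^2(B_\varrho(x_0))}\ge e^{-L}$. Then $\|\varphi(t_*)\|_{L^2(B_r(x_0))}\ge r^{CL}$ for $r\le\varrho$.*

*Proof.* All balls are centred at $x_0$. Use (2.4) with $\Psi=-3L\min\{1,\operatorname{dist}(x,B_\varrho)/\varrho\}$. It gives
$$\|\varphi(t)\|_{L^2(B_{2\varrho})}\ge e^{-3L}\qquad\text{for }t_*-t\le\Gamma_0:=c/L,$$
with $c$ small.

Let $\xi$ be a cutoff equal to $1$ on $B_{4\varrho}$ and supported in $B_{5\varrho}$. For $0<\rho\le\Gamma_0/2$ put
$$\Gamma=t_*-t+\rho,\qquad\Phi=-\frac{|x-x_0|^2}{8\Gamma},\qquad f=e^\Phi\xi\varphi .$$
We work where $\Gamma\le\Gamma_0$. We take $W=0$ and include the Hardy term, which is bounded here, in $g$. Direct computation gives
$$S=-\Delta+\frac{|x-x_0|^2}{16\Gamma^2},\qquad\mathcal C=-\frac{(Sf,f)}{\Gamma}.$$

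For $c$ small, $\|f\|\ge e^{-\varrho^2/\Gamma}$. By (2.3), the terms of $g$ containing derivatives of $\xi$ are at most $C\sqrt L\,e^{-2\varrho^2/\Gamma}\le C\|f\|$. Hence $\|g\|^2\le C(\mathcal N_f+1)\|f\|^2$, and
$$(\Gamma\mathcal N_f)'\le C\Gamma(\mathcal N_f+1),\qquad\tfrac12\mathcal N_f-C\le-(\log\|f\|)'\le2\mathcal N_f+C .$$

For $\Gamma_0/2\le\Gamma\le\Gamma_0$ we have $e^{-CL}\le\|f\|\le1$. So $\Gamma\mathcal N_f\le CL$ at some such time, and then at all later times. It follows that
$$\|f(t_*)\|\ge e^{-CL}(\rho/\Gamma_0)^{CL},\qquad\int|x-x_0|^2f(t_*)^2\le C_2L\rho\,\|f(t_*)\|^2 .$$
Choose $\rho=r^2/(2C_2L)$, enlarging $C_2$ so that $\rho\le\Gamma_0/2$. Then half of $\|f(t_*)\|^2$ lies in $B_r$, which proves the lemma. ∎

*Proof of Proposition 2.2.* Normalize $\sup\|\varphi\|=1$ on $[t_*-1/L,t_*]$. Then $\|\varphi(t_*)\|\ge ce^{-L}$. Choose a connected compact subset of $\Omega\setminus\{0\}$ containing $K\cup K_0$, and let $6\varrho$ be smaller than $1$ and than its distance to $\partial\Omega\cup\{0\}$.

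By Lemma 5.1 and a finite covering, $\|\varphi(t_*)\|_{L^2(B_\varrho(x_0))}\ge e^{-CL}$ for some $x_0\in K$. Lemma 5.2 with $r=\varrho/2$ transfers this bound to any centre in the compact set within distance $\varrho/2$, multiplying $L$ by a constant. A bounded number of such steps reaches any $x\in K_0$. One more application of Lemma 5.2 gives the assertion. ∎
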